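# Optimal Quantile Estimation from Random Shifts of a Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized quasi-Monte Carlo (RQMC) can estimate a quantile by pooling the responses from $r$ randomizations of a point set and inverting their empirical distribution function. We ask whether the same data can be used better. The point set is fixed, it is randomized by shifts modulo 1 or by digital shifts, and $r\to\infty$. Responses have a continuous distribution, and error is measured on the probability scale. Optimality is in the local asymptotic minimax sense, over all measurable response functions that give nearly the same joint law of the responses. For every point set, pooling is optimal among estimators built from the $r$ empirical distribution functions. For estimators that use all of the data, we find the exact optimal constant and an estimator attaining it. Pooling attains this second constant for every response function if and only if the point set is a translate of a finite group: a lattice for shifts modulo 1, or a digital net for digital shifts in a prime base. For other point sets the optimal constant can be zero while that of pooling is positive.

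## 1 INTRODUCTION

Suppose that a simulation turns $d$ independent uniforms into a response $Y$ whose cumulative distribution function (CDF) $F$ is continuous. Risk is often reported through a quantile $\xi=F^{-1}(p)$, $0<p<1$, such as a value-at-risk or a quantile of a safety margin. To estimate $\xi$ by RQMC, one runs the simulation at $r$ independent randomizations of a set of $m$ points.

Kaplan, Li, Nakayama, and Tuffin [12] examine two ways of combining the results when $m$ is fixed and $r\to\infty$. Averaging the $r$ sample quantiles is generally inconsistent. Averaging the $r$ CDF estimators and inverting once, which we call *pooling*, is consistent and obeys a central limit theorem (CLT). This comparison raises a further question: is there a third way that beats pooling?

We answer it for the two randomizations used in the experiments of [12], random shifts modulo 1 and random digital shifts. Under the local minimax criterion of Section 2, we prove the following.

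- No function of the $r$ CDF estimators improves on pooling, whatever the point set (Theorem 1(a)).
- If one also records which point gave which response, the optimal constant is the variance left after removing an explicit family of control variates. A single estimator attains it for all response functions with continuous CDF. Recording the shifts does not lower the constant (Theorem 1(b)).
- The two constants agree for all such response functions exactly when the point set is a translate of a group. Otherwise they differ on an open dense set of response functions (Theorem 2).
- The gap can be large. For almost every trigonometric perturbation of a Lipschitz response function, $d+2$ consecutive points of a rank-1 lattice have the same optimal constant as the whole lattice (Theorem 3).

Earlier work on RQMC quantiles analyzes particular estimators [8, 12, 14]. For means, replacing the average of the replicates by their median can help as $m\to\infty$, depending on the randomization [6, 18]. Confidence intervals from replicates are developed in [11, 17]. Control variates with known means have been studied for quantiles [9] and for quasi-Monte Carlo [10]. We know of no earlier result identifying the optimal constant among all ways of combining RQMC replicates into a quantile estimator.

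The closest results come from statistical efficiency theory. The empirical CDF is asymptotically minimax when the law is unrestricted [4]. Under given linear constraints, the efficiency bound is found by projection [13]. Models with a finite symmetry group are covered by [2], which anticipates our conclusion for lattices when the shifts are discarded. Peng and Schick [19] treat bivariate laws with equal marginals.

In those works the constraints define the model. Here we must first determine which constraints a shifted point set imposes. Moreover, the joint law of the responses is usually singular, and a law satisfying all the evident constraints need not come from a stationary random field [7, 20]. Our main step is to show that the remaining, hidden restrictions do not lower the minimax constant.

Section 2 sets up the problem. Sections 3 and 4 construct the estimator, and Section 5 proves that it is optimal. Section 6 compares it with pooling. Section 7 shows that scrambling behaves differently, and Section 8 closes with some limitations.

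## 2 MATHEMATICAL BACKGROUND

Let $G$ be either $[0,1)^d$ with addition modulo 1, or the group of $d$-tuples of base-$b$ digit sequences with digitwise addition modulo $b$. We identify the latter with $[0,1)^d$ up to a null set. In both cases $G$ is a compact abelian group with a translation-invariant metric, and the uniform distribution $\lambda$ is its Haar measure. We write $+$ for the group operation and $x_1\in[0,1)$ for the first coordinate of $x$.

Fix a set $\mathcal P\subset G$ of $m$ distinct points. Translating $\mathcal P$ does not change the problem, so we assume $0\in\mathcal P$. Let $\Gamma$ be the subgroup generated by $\mathcal P$. The sets with $\mathcal P=\Gamma$ are the lattice point sets in the first case and, for prime $b$, the digital nets with distinct points in the second.

Let $\mathcal W$ be the class of Borel functions $w:G\to\mathbb R$ for which $w(S)$, $S\sim\lambda$, has a continuous CDF $F_w$. Fix $0<p<1$ and put $\xi_w=F_w^{-1}(p)=\inf\{y:F_w(y)\ge p\}$. One randomization gives the *response vector*
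$$\mathbf Y=(Y_u)_{u\in\mathcal P},\qquad Y_u=w(S+u),$$
whose law we denote by $Q_w$. The data are independent copies $(S_k,\mathbf Y^{(k)})$, $1\le k\le r$, of $(S,\mathbf Y)$. With $I(\cdot)$ the indicator function, the CDF estimators and the pooled quantile estimator are
$$\widehat F_k(y)=\frac1m\sum_{u\in\mathcal P}I(Y_u^{(k)}\le y),\qquad \widetilde F_r=\frac1r\sum_{k=1}^r\widehat F_k,\qquad \widetilde\xi_r=\widetilde F_r^{-1}(p).$$
Define
$$H_w(\mathbf y)=\frac1m\sum_{u\in\mathcal P}I(y_u\le\xi_w)-p,\qquad \psi^2(w)=E_w[H_w(\mathbf Y)^2].$$
If $F_w$ has derivative $f(\xi_w)>0$ at $\xi_w$, Theorem 1 of [12] states that
$$\sqrt r\,(\widetilde\xi_r-\xi_w)\Rightarrow N\big(0,\psi^2(w)/f^2(\xi_w)\big).\tag{1}$$

We assess an estimator $T$ by its normalized mean squared error on the probability scale,
$$\mathcal R_r(T,w)=r\,E_w\big[(F_w(T)-p)^2\big].$$
This removes the common factor $f^2(\xi_w)$ and requires no density.

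A constant estimator can be exact at a single $w$, so optimality must refer to a neighborhood. With $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$, let
$$\mathcal N_\delta(w_0)=\{w\in\mathcal W:\|Q_w-Q_{w_0}\|\le\delta\}.$$
A class of estimators has *minimax constant* $v$ at $w_0$ if
$$\lim_{\delta\downarrow0}\ \liminf_{r\to\infty}\ \inf_T\ \sup_{w\in\mathcal N_\delta(w_0)}\mathcal R_r(T,w)=v\tag{2}$$
and the same holds with $\limsup$ in place of $\liminf$. Here $T$ ranges over the class. The neighborhoods restrict the law of the responses and impose no smoothness on $w$.

**Example 1** Take $d=1$, $\mathcal P=\{0,1/3\}$, shifts modulo 1, and $p=1/3$. Let $g$ equal $0$, $-1/6$, and $1/6$ on $(-\infty,1/3)$, $[1/3,2/3)$, and $[2/3,\infty)$. The variable $g(Y_0)-g(Y_{1/3})$ has mean zero for every $w$, so it is a valid control variate even when $w$ is unknown. For $w(x)=x$ it equals $H_w(\mathbf Y)$ almost surely (a.s.). It therefore removes all of the variance $\psi^2(w)=1/18$.

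## 3 POOLING WITH A CONTROL VARIATE

Suppose that a nonempty set $A$ and its translate $A+\gamma$ both lie in $\mathcal P$, which forces $\gamma\in\Gamma$. Because $S+\gamma$ is uniform, every bounded Borel function $g$ gives a function
$$c(\mathbf y)=g\big((y_u)_{u\in A}\big)-g\big((y_{u+\gamma})_{u\in A}\big)\tag{3}$$
with $E_w[c(\mathbf Y)]=0$ for all $w$. Let $\mathcal C$ be the linear span of all functions (3), and set
$$L_w(c)=E_w\big[(H_w(\mathbf Y)-c(\mathbf Y))^2\big],\qquad V(w)=\inf_{c\in\mathcal C}L_w(c).\tag{4}$$
Then $V(w)\le L_w(0)=\psi^2(w)$.

We use $c$ to adjust the level at which the pooled CDF estimator is inverted. Given $n$ randomizations, let $\bar c_n$ and $\bar H_n$ be the sample averages of $c$ and $H_w$. Define
$$T_n(c)=\widetilde F_n^{-1}\big([p+\bar c_n]\big),\tag{5}$$
where $[\,\cdot\,]$ clips its argument to the interval $[p/2,(1+p)/2]$. Thus $T_n(0)$ is the pooled estimator.

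### 3.1 Large-Sample Properties of the Estimator in (5)

We need a Bahadur representation whose remainder is small uniformly in $w$.

**Proposition 1** There are numbers $\varepsilon_n\to0$, depending only on $p$, with the following property. For all $w\in\mathcal W$ and all $c\in\mathcal C$ with $\sup|c|\le n^{1/8}$,
$$\sqrt n\,\big(F_w(T_n(c))-p\big)=-\sqrt n\,(\bar H_n-\bar c_n)+R_n,\qquad E_w[R_n^2]\le\varepsilon_n.$$
In particular, $\mathcal R_r(\widetilde\xi_r,w)=\psi^2(w)+o(1)$ uniformly over $\mathcal W$.

*Proof.* For each $u$, the variables $F_w(Y_u^{(k)})$, $k\le n$, are independent uniforms. Let $\alpha_u$ be their empirical process, and put $\alpha=m^{-1}\sum_u\alpha_u$. Then a.s.
$$\widetilde F_n(y)=F_w(y)+n^{-1/2}\alpha(F_w(y))\quad\text{for all }y,$$
and $\alpha(p)=\sqrt n\,\bar H_n$.

Responses from different randomizations are a.s. distinct, so the jumps of $\widetilde F_n$ are at most $1/n$. Hence $\widetilde F_n(T_n(c))=p+\bar c_n+e$, where
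$$|e|\le n^{-1}+|\bar c_n|\,I(|\bar c_n|>\eta),\qquad \eta=\min(p,1-p)/2.$$
With $s=F_w(T_n(c))$, this gives $R_n=\alpha(p)-\alpha(s)+\sqrt n\,e$. Since $E[\bar c_n^4]\le3n^{-3/2}$, we have $nE[e^2]\le 2/n+6\eta^{-2}n^{-1/2}$.

Next,
$$E[(\alpha(p)-\alpha(s))^2]\le E\Big[\sup_{|t-p|\le n^{-1/4}}(\alpha(t)-\alpha(p))^2\Big]+4\,E[\sup|\alpha|^4]^{1/2}\,P(|s-p|>n^{-1/4})^{1/2}.$$
By convexity, both expectations on the right are at most their values for a single uniform empirical process. The Dvoretzky–Kiefer–Wolfowitz inequality [4], $P(\sup|\alpha_u|>t)\le Ce^{-2t^2}$, bounds the second. Together with Donsker's theorem, it shows that the first tends to zero.

Finally, $|s-p|\le n^{-1/2}\sup|\alpha|+|\bar c_n|+n^{-1}$ and $E[\bar c_n^2]\le n^{-3/4}$. So the probability on the right also tends to zero, uniformly in $w$ and $c$. ∎

## 4 AN ADAPTIVE RQMC QUANTILE ESTIMATOR

The best control variate depends on $w$, so we choose it from a pilot sample. Consider the functions (3) in which $g$ is the indicator of a lower orthant with rational corner. Let $c_1=0,c_2,c_3,\dots$ list their rational linear combinations. These orthant indicators span a dense subspace of $L^2$ for every Borel probability measure. Hence
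$$V(w)=\inf_jL_w(c_j)\qquad\text{for all }w\in\mathcal W.\tag{6}$$

Put $n_0=\lceil\sqrt r\,\rceil$ and
$$\mathcal D_r=\{c_j:\ j\le n_0^{1/8},\ \sup|c_j|\le n_0^{1/8}\}.$$
From the first $n_0$ randomizations compute $\widetilde\xi_{n_0}$, and let $\hat c$ be the first minimizer over $\mathcal D_r$ of
$$\widehat L(c)=\frac1{n_0}\sum_{k=1}^{n_0}\big(\widehat F_k(\widetilde\xi_{n_0})-p-c(\mathbf Y^{(k)})\big)^2.$$
Our estimator applies (5) to the other $r-n_0$ randomizations:
$$\xi_r^*=T_{r-n_0}(\hat c).\tag{7}$$
It uses neither the shifts nor any knowledge of $w$.

### 4.1 Large-Sample Properties of the Estimator in (7)

**Proposition 2** As $r\to\infty$, uniformly over $w\in\mathcal W$,
$$\mathcal R_r(\xi_r^*,w)\le\min_{c\in\mathcal D_r}L_w(c)+o(1)\le\psi^2(w)+o(1).\tag{8}$$
For each fixed $w\in\mathcal W$ with $f(\xi_w)>0$,
$$\sqrt r\,(\xi_r^*-\xi_w)\Rightarrow N\big(0,V(w)/f^2(\xi_w)\big).\tag{9}$$

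*Proof.* Write $K=n_0^{1/8}$. The differences $\widehat F_k(\widetilde\xi_{n_0})-\widehat F_k(\xi_w)$ all have the same sign. Replacing $\widetilde\xi_{n_0}$ by $\xi_w$ therefore changes each $\widehat L(c)$ by at most $2(1+K)(|\bar H_{n_0}|+1/n_0)$.

After this replacement, $\widehat L(c)$ averages independent variables in $[0,(1+K)^2]$ with mean $L_w(c)$. Thus
$$E\Big[\max_{c\in\mathcal D_r}|\widehat L(c)-L_w(c)|\Big]\le\frac{4(1+K)+K(1+K)^2}{\sqrt{n_0}}\to0.$$
It follows that $E[L_w(\hat c)]\le\min_{\mathcal D_r}L_w+o(1)$ uniformly in $w$. Apply Proposition 1 conditionally on the pilot sample. Minkowski's inequality, $\psi^2\le1$, and $n_0/r\to0$ then give (8).

For fixed $w$, let $c^*$ be the projection of $H_w$ on the closure of $\mathcal C$ in $L^2(Q_w)$. Then $L_w(c)=V(w)+\|c-c^*\|_2^2$, so (6) implies $E\|\hat c-c^*\|_2^2\to0$. We may therefore replace $\hat c$ by $c^*$ in the linear term of Proposition 1. The ordinary CLT yields $\sqrt r(F_w(\xi_r^*)-p)\Rightarrow N(0,V(w))$, and differentiability at $\xi_w$ gives (9). ∎

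Comparing (9) with (1), the new estimator never has larger asymptotic variance than pooling. To pass to neighborhoods, we use a continuity property.

**Lemma 1** If $w_n,w\in\mathcal W$ and $Q_{w_n}$ converges weakly to $Q_w$, then $L_{w_n}(c_j)\to L_w(c_j)$ for every $j$.

*Proof.* Realize the response vectors so that $\mathbf Y_n\to\mathbf Y$ a.s. Since $F_w$ is continuous, $c_j(\mathbf Y_n)\to c_j(\mathbf Y)$ a.s. and $F_{w_n}\to F_w$ uniformly. Also $I(Y_u\le\xi_w)=I(F_w(Y_u)\le p)$ a.s., and likewise for $w_n$. Hence $H_{w_n}(\mathbf Y_n)\to H_w(\mathbf Y)$ a.s., and bounded convergence applies. ∎

## 5 THE OPTIMAL CONSTANTS

**Theorem 1** Let $\mathcal P$ be any finite point set, randomized by shifts modulo 1 or by digital shifts, and let $w_0\in\mathcal W$.

(a) The estimators that are functions of $\widehat F_1,\dots,\widehat F_r$ have minimax constant $\psi^2(w_0)$ at $w_0$. The pooled estimator attains it.

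(b) The estimators that are functions of all the data $(S_k,\mathbf Y^{(k)})_{k\le r}$ have minimax constant $V(w_0)$ at $w_0$. The estimator (7) attains it.

Part (a) covers both estimators of [12], as well as medians of sample quantiles, jackknife corrections, and kernel-smoothed quantiles. Part (b) says that the control variates (3) account for all possible improvement under criterion (2).

The lower bounds require many response functions that are hard to tell apart. We first construct stationary random fields, and then convert them into response functions.

### 5.1 Stationary Extensions of Signed Measures

Call a law on $\mathbb R^{\mathcal P}$ *extendable* if it is the law of $(Z_u)_{u\in\mathcal P}$ for a stationary field $(Z_\gamma)_{\gamma\in\Gamma}$ whose one-dimensional marginal has no atoms. The extendable laws form a convex set. This set contains every $Q_w$, as we see by taking $Z_\gamma=w(S+\gamma)$.

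Call a finite signed measure $\nu$ on $\mathbb R^{\mathcal P}$ *consistent* if $\int c\,d\nu=0$ for all $c\in\mathcal C$. Equivalently, its marginals $\nu_A$ and $\nu_{A+\gamma}$ agree after relabeling whenever $A$ and $A+\gamma$ lie in $\mathcal P$. Consistent probability laws need not have stationary extensions when $\Gamma\cong\mathbb Z^2$ [7, 20]. For differences of laws, however, consistency suffices.

**Lemma 2** Let $\nu$ be consistent with total mass zero, and suppose that the one-dimensional marginals of $|\nu|$ have no atoms. Then $Q^+-Q^-=\beta\nu$ for some $\beta>0$ and some extendable laws $Q^+,Q^-$.

*Proof.* By convexity, the positive multiples of differences of extendable laws form a linear space $\mathcal E$. We must show that $\nu\in\mathcal E$.

Assume $\nu\ne0$, and write its Jordan decomposition as $\nu=\kappa(\nu^+-\nu^-)$ with probability laws $\nu^\pm$. Let $\mu$ be the uniform law on $[0,1]$. For $B\subseteq\mathcal P$ put
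$$\tilde\nu_B=\nu_B\otimes\mu^{\mathcal P\setminus B},$$
so that $\tilde\nu_\emptyset=0$ and $\tilde\nu_{\mathcal P}=\nu$.

Let $D=\mathcal P-\mathcal P+\mathcal P-\mathcal P$, a finite symmetric set containing 0. Give the elements of $\Gamma$ independent uniform labels. Let $\Lambda$ consist of those $\gamma$ whose label is the largest in $\gamma+D$. This random set is stationary, $P(\gamma\in\Lambda)=1/|D|$, and no two distinct elements of $\Lambda$ differ by an element of $D$.

Fix a nonempty $A\subseteq\mathcal P$. The patches $A+\gamma$, $\gamma\in\Lambda$, are disjoint, and at most one meets $\mathcal P$. Define stationary fields $Z^+$ and $Z^-$ by filling the patches with independent translated samples from $\nu_A^+$ and $\nu_A^-$, respectively. Fill all other sites independently from $\mu$. Both fields have atomless one-dimensional marginals.

If no patch meets $\mathcal P$, the two fields have the same conditional law on $\mathcal P$. Suppose instead that the patch $A+\gamma$ meets $\mathcal P$ in $B$. Then $B-\gamma\subseteq A\subseteq\mathcal P$, so by consistency the two conditional laws differ by $\tilde\nu_B/\kappa$. The unconditional laws thus differ by $M_A/(\kappa|D|)$, where
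$$M_A=\sum_{\gamma\in\Gamma}\tilde\nu_{(A+\gamma)\cap\mathcal P}.$$
This sum has finitely many nonzero terms, and we have shown that $M_A\in\mathcal E$.

It remains to express $\nu$ through the $M_A$. By Möbius inversion there are signed measures $\nu^U$, $U\subseteq\mathcal P$, with $\nu^\emptyset=0$ and $\tilde\nu_B=\sum_{U\subseteq B}\nu^U$. Therefore
$$M_A=\sum_{\emptyset\ne U\subseteq\mathcal P}n(U,A)\,\nu^U,\qquad n(U,A)=\#\{\gamma\in\Gamma:U\subseteq A+\gamma\}.$$
The number $n(U,A)$ depends only on the translation classes of $U$ and $A$. If $|U|\ge|A|$, it is zero unless the classes coincide, and then it is positive. So the matrix $n$, indexed by classes in order of cardinality, is triangular and invertible.

We can thus choose numbers $a_A$ with $\sum_Aa_A\,n(U,A)=1$ for every nonempty $U\subseteq\mathcal P$. Then $\sum_Aa_AM_A=\sum_U\nu^U=\nu$. ∎

### 5.2 From Stationary Fields to Response Functions

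**Lemma 3** Let $Q$ be extendable, $r\ge1$, and $\eta>0$. There is a random response function $w\in\mathcal W$ such that

1. every realization satisfies $\|Q_w-Q\|\le\eta$;
2. the law of $(S_k,\mathbf Y^{(k)})_{k\le r}$, averaged over $w$, is within $\eta$ of $(\lambda\otimes Q)^{\otimes r}$ in total variation.

The first step of the proof is a form of Rokhlin's lemma [15]. We obtain it with the random-ordering device of Broder [3].

*Proof.* Put $\eta'=\eta/(2r)$. As $\Gamma$ is finitely generated and abelian, it contains a finite nonempty set $\Phi$ with
$$\Big|\bigcap_{u\in\mathcal P}(\Phi+u)\Big|\ge(1-\eta')\,|\Phi+\mathcal P|.$$
For example, take the torsion subgroup times a large box.

Partition $G$ into finitely many Borel cells so small that, for every $x$, the points of $x+\Phi+\mathcal P$ lie in different cells. Order the cells uniformly at random, and let $\tau(x)$ be the point of $x+\Phi$ whose cell comes first.

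For each $x$, with probability at least $1-\eta'$ the first point of $x+\Phi+\mathcal P$ belongs to all the sets $x+u+\Phi$. By Fubini's theorem, we can fix an ordering for which
$$\Omega=\{x:\tau(x+u)=\tau(x)\text{ for all }u\in\mathcal P\}$$
has measure at least $1-\eta'$. Put $\zeta(x)=x-\tau(x)\in-\Phi$. For $x\in\Omega$ and $u\in\mathcal P$, we have $\zeta(x+u)=\zeta(x)+u$.

Represent a stationary extension of $Q$ by Borel functions $Z_\gamma(t)$ of one uniform seed $t\in[0,1)$. For an integer $N$ and $\mathbf t=(t_0,\dots,t_{N-1})\in[0,1)^N$, define
$$s_{\mathbf t}(x)=\big(Nx_1+t_{\lfloor Nx_1\rfloor}\big)\bmod1,\qquad w_{\mathbf t}(x)=Z_{\zeta(x)}\big(s_{\mathbf t}(\tau(x))\big).$$
Each $s_{\mathbf t}(S-\gamma)$ is uniform, and $\zeta$ takes finitely many values. So $w_{\mathbf t}(S)$ has no atoms, and $w_{\mathbf t}\in\mathcal W$. When $S\in\Omega$,
$$Y_u=Z_{\zeta(S)+u}\big(s_{\mathbf t}(\tau(S))\big),\qquad u\in\mathcal P.\tag{10}$$

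On the event $\{\zeta(S)=\gamma\}$, the variable $\tau(S)_1$ has a subprobability density $\phi_\gamma\le1$. Let $\phi_\gamma^N$ be obtained by averaging $\phi_\gamma$ over each interval $[j/N,(j+1)/N)$. Under $\phi_\gamma^N$ the seed would be exactly uniform. Hence, for every $\mathbf t$, the law of $(\zeta(S),s_{\mathbf t}(\tau(S)))$ is within
$$\sum_{\gamma\in-\Phi}\|\phi_\gamma-\phi_\gamma^N\|_1$$
of the law of $\zeta(S)$ paired with an independent uniform. This sum tends to zero as $N\to\infty$. Stationarity and (10) now give the first claim for large $N$.

Finally, draw $\mathbf t$ uniformly. For large $N$, with probability at least $1-\eta$, all the $S_k$ lie in $\Omega$ and the indices $\lfloor N\tau(S_k)_1\rfloor$ are distinct. Given such shifts, the $r$ seeds are independent uniforms. By (10), the response vectors are then conditionally independent with law $Q$. This proves the second claim. ∎

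### 5.3 Proof of Theorem 1

*Upper bounds.* For (a), combine Proposition 1 with Lemma 1 for $c_1=0$. For (b), each $c_j$ eventually belongs to $\mathcal D_r$. So (8) and Lemma 1 give
$$\lim_{\delta\downarrow0}\limsup_{r\to\infty}\sup_{w\in\mathcal N_\delta(w_0)}\mathcal R_r(\xi_r^*,w)\le L_{w_0}(c_j).$$
Take the infimum over $j$ and use (6).

*A least favorable direction.* We prove the two lower bounds together. Write $H=H_{w_0}$, and let $\operatorname{Sym}$ average a measure over all permutations of its coordinates.

- For (a), put $Q^\circ=\operatorname{Sym}Q_{w_0}$, $h=H$, and $v=\psi^2(w_0)$.
- For (b), put $Q^\circ=Q_{w_0}$ and $v=V(w_0)$. Let $h$ be $H$ minus its projection on the closure of $\mathcal C$ in $L^2(Q^\circ)$.

We may assume $v>0$. The signed measure $d\nu=h\,dQ^\circ$ has total mass zero. It is consistent, by exchangeability in (a) and by orthogonality in (b). All one-dimensional marginals of $Q^\circ$ have CDF $F_{w_0}$, so Lemma 2 applies.

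By consistency, $J(y)=\nu\{y_u\le y\}$ does not depend on $u$. Thus
$$J(\xi_{w_0})=\int H\,d\nu=\int h^2\,dQ^\circ=v.$$

Fix $\delta>0$ and $0<\varepsilon<\min(\delta,v)$. With $Q^\pm$ and $\beta$ from Lemma 2, define for $|\theta|\le1/2$
$$Q_\theta=(1-\varepsilon)Q_{w_0}+\varepsilon\big[(\tfrac12-\theta)Q^-+(\tfrac12+\theta)Q^+\big]=Q_*+\theta\varepsilon\beta\nu,$$
where $Q_*$ is the law at $\theta=0$. Each $Q_\theta$ is extendable and lies within $\varepsilon$ of $Q_{w_0}$. Its marginal CDF is $F_\theta=F_*+\theta\varepsilon\beta J$. Nonnegativity at $\theta=\pm1/2$ gives
$$\varepsilon\beta|\nu|\le2Q_*.\tag{11}$$

Choose $y_*$ with $F_*(y_*)=p$. Then $|F_{w_0}(y_*)-p|\le\varepsilon$, and the Cauchy–Schwarz inequality gives
$$J(y_*)\ge v-\sqrt{v\varepsilon}>0.\tag{12}$$

*A parametric bound.* Suppose for now that the data have law $(\lambda\otimes Q_\theta)^{\otimes r}$. The shifts then carry no information about $\theta$. In case (a), the estimator is symmetric in the coordinates of each response vector. Its law is unchanged if we replace $Q_\theta$ by $\operatorname{Sym}Q_\theta=\operatorname{Sym}Q_*+\theta\varepsilon\beta\nu$.

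Let $Q'_\theta$ denote $\operatorname{Sym}Q_\theta$ in case (a) and $Q_\theta$ in case (b). In both cases $Q'_\theta\ge(1-\varepsilon)Q^\circ$. The Fisher information of one observation is therefore
$$(\varepsilon\beta)^2\int h^2\,\frac{dQ^\circ}{dQ'_\theta}\,dQ^\circ\le\mathcal I:=\frac{(\varepsilon\beta)^2v}{1-\varepsilon}.$$

For large $r$, put $a=r^{-1/3}$ and give $\theta$ the prior density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. This prior has Fisher information $\pi^2/a^2$. The van Trees inequality [5] gives, for every estimator $\hat\theta$,
$$E[(\hat\theta-\theta)^2]\ge\frac1{r\mathcal I+\pi^2/a^2}.\tag{13}$$
Its regularity conditions hold because, by (11), the densities $dQ'_\theta/dQ'_0$ are affine in $\theta$ and lie in $[1-2a,1+2a]$.

Given a quantile estimator $T$, put $\kappa=\varepsilon\beta J(y_*)$ and $\hat\theta=(p-F_*(T))/\kappa$. Then
$$F_\theta(T)-p=\kappa(\theta-\hat\theta)+\theta\varepsilon\beta\,\big(J(T)-J(y_*)\big).$$
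By (11), the last term has absolute value at most $2a|F_*(T)-p|=2a\kappa|\hat\theta|$. Hence
$$|F_\theta(T)-p|+2a^2\kappa\ge(1-2a)\,\kappa\,|\hat\theta-\theta|.$$

Take $L^2$ norms and use (12) and (13), noting that $\sqrt r\,a^2\to0$ and $a^{-2}=o(r)$. We find that for some $\theta\in[-a,a]$,
$$r\,E_\theta[(F_\theta(T)-p)^2]\ge\frac{\kappa^2}{\mathcal I}-o(1)\ge(1-\varepsilon)(\sqrt v-\sqrt\varepsilon)^2-o(1),\tag{14}$$
where the $o(1)$ term does not depend on $T$.

*Return to response functions.* Apply Lemma 3 to this $Q_\theta$ with $\eta=r^{-2}$. For large $r$, every realization $w$ lies in $\mathcal N_\delta(w_0)$ and satisfies $\sup|F_w-F_\theta|\le r^{-2}$. The squared error lies in $[0,1]$, so the average of $\mathcal R_r(T,w)$ over $w$ differs from the left side of (14) by at most $3/r$.

Some realization has at least this average risk. Letting $r\to\infty$ and then $\varepsilon\downarrow0$ proves the lower bound $v$ for every $\delta>0$. ∎

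## 6 COMPARING THE TWO CONSTANTS

**Theorem 2** Fix $0<p<1$ and a point set $\mathcal P\ni0$, with either type of shift.

(a) If $\mathcal P$ is a group, then $V(w)=\psi^2(w)$ for every $w\in\mathcal W$.

(b) Otherwise, the set $\{w:V(w)<\psi^2(w)\}$ is open and dense in $\mathcal W$ for convergence in $\lambda$-probability. In particular, it contains polynomials.

The shifted lattices and digitally shifted Sobol' nets used in [12] fall under (a), so pooling is optimal for them in both senses of Theorem 1. Part (b) applies, for example, to the first $m$ Sobol' points with a digital shift when $m$ is not a power of 2.

*Proof.* (a) As a function of $S$, each control variate (3) has the form $\chi(S)-\chi(S+\gamma)$ with $\gamma\in\Gamma$. If $\mathcal P=\Gamma$, replacing $S$ by $S+\gamma$ permutes the responses and leaves $H_w(\mathbf Y)$ unchanged. Hence $H_w$ is orthogonal to $\mathcal C$.

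(b) Openness follows from (6) and Lemma 1. For density, note that the sets $\mathcal P-u$, $u\in\mathcal P$, are not all equal, since otherwise $\mathcal P$ would be closed under subtraction. Choose $u,u'\in\mathcal P$ and $z\in(\mathcal P-u)\setminus(\mathcal P-u')$. Necessarily $z\ne0$.

Let $D=(\mathcal P-u)\cup(\mathcal P-u')$. Take a ball $B$ whose translates $B+e$, $e\in D$, are disjoint and have total measure less than $\min(p,1-p)/2$. Given $w\in\mathcal W$ and $K>0$, set
$$w'(x)=\begin{cases}x_1+K+1,&x\in B,\\ x_1-K-1,&x\in B+z,\\ x_1+K,&x\in B+e,\quad e\in D\setminus\{0,z\},\\ w(x),&\text{elsewhere.}\end{cases}$$
Then $w'\in\mathcal W$, and $-K<\xi_{w'}<K$ for large $K$. For $c(\mathbf y)=I(y_u\ge K+1)-I(y_{u'}\ge K+1)$, translation invariance gives
$$E_{w'}[H_{w'}c]=\frac1m\int_{\{w'\ge K+1\}}\Big[\sum_{e\in\mathcal P-u}I(w'(x+e)\le\xi_{w'})-\sum_{e\in\mathcal P-u'}I(w'(x+e)\le\xi_{w'})\Big]d\lambda(x).$$
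The bracket equals 1 on $B$ and is at least $-m$ elsewhere. Thus
$$E_{w'}[H_{w'}c]\ge\lambda(B)/m-\lambda\{w\ge K+1\}>0$$
for large $K$, and so $V(w')<\psi^2(w')$. Since $B$ can be arbitrarily small, density follows. The last assertion holds because nonconstant polynomials are dense in $\mathcal W$. ∎

### 6.1 The Size of the Gap

Let $\overline\Gamma$ be the closure of $\Gamma$, with Haar probability measure $d\gamma$, and put
$$\psi_\Gamma^2(w)=\operatorname{Var}\Big[\int_{\overline\Gamma}I(w(S+\gamma)\le\xi_w)\,d\gamma\Big].$$
For finite $\Gamma$, this is the constant of the pooled estimator that evaluates $w$ on all of $S+\Gamma$. A small subset of $\Gamma$ can already reach it.

**Theorem 3** For either type of shift, $V(w)\ge\psi_\Gamma^2(w)$ for all $w\in\mathcal W$. For shifts modulo 1, suppose in addition that

- $\Gamma$ is generated by the elements $\gamma$ with $|\mathcal P\cap(\mathcal P-\gamma)|\ge d+1$;
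- $w$ is Borel, and is locally Lipschitz on an open set of full measure.

Then for Lebesgue-almost every real trigonometric polynomial $\varphi$ of degree at most $2d+1$ in each variable, $w+\varphi\in\mathcal W$ and
$$V(w+\varphi)=\psi_\Gamma^2(w+\varphi).$$

The injectivity argument below follows the idea of the probabilistic Takens theorem [1].

*Proof.* Averaging over $\overline\Gamma$ is the orthogonal projection $\Pi$ of $L^2(\lambda)$ onto the $\Gamma$-invariant functions. Viewing $H_w$ and $c\in\mathcal C$ as functions of $S$, we have $\Pi c=0$ and $\|\Pi H_w\|_2^2=\psi_\Gamma^2(w)$. This proves the inequality.

Let $\mathcal T$ be the stated space of trigonometric polynomials. It interpolates arbitrary values at any $2d+2$ distinct points. Indeed, products of $2d+1$ factors $\sum_j(1-\cos2\pi(x_j-x'_j))$ vanish at exactly the chosen points $x'$. In particular, for $x\ne x'$ the equation $(w+\varphi)(x)=(w+\varphi)(x')$ confines $\varphi$ to a hyperplane. By Fubini's theorem, $w+\varphi\in\mathcal W$ for almost every $\varphi$.

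Fix one of the finitely many generators $\gamma$, and a set $A\subseteq\mathcal P\cap(\mathcal P-\gamma)$ of $d+1$ points. The map
$$\Delta_\varphi(x)=\big((w+\varphi)(x+u)\big)_{u\in A}$$
is locally Lipschitz on an open set $O$ of full measure that does not depend on $\varphi$. Fix $x\in O$. We claim that for almost every $\varphi$, no other $x'\in O$ satisfies $\Delta_\varphi(x')=\Delta_\varphi(x)$.

The hyperplane observation handles the finitely many $x'\ne x$ in $x+A-A$. For any remaining $x'$, the sets $x+A$ and $x'+A$ are disjoint. The $d+1$ equations are then affine in $\varphi$, with linear part of rank $d+1$. Locally, they express $d+1$ coefficients of $\varphi$ as Lipschitz functions of $x'$ and the other coefficients. The exceptional $\varphi$ thus lie in countably many Lipschitz images of subsets of $\mathbb R^{\dim\mathcal T-1}$, which proves the claim.

The exceptional pairs $(x,\varphi)$ form a $\sigma$-compact set, so Fubini's theorem applies again. For almost every $\varphi$, the map $\Delta_\varphi$ is injective on a Borel set of full measure. Hence $S$ is a.s. a Borel function of $(Y_u)_{u\in A}$. The same function recovers $S+\gamma$ from $(Y_{u+\gamma})_{u\in A}$.

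Consequently, $\chi(S)-\chi(S+\gamma)$ is a.s. of the form (3) for every bounded Borel $\chi$. A function orthogonal to all these differences, for all the generators, is $\Gamma$-invariant. The closure of $\mathcal C$ is therefore the kernel of $\Pi$, and equality follows. ∎

**Example 2** For shifts modulo 1 and the response functions in Theorem 3, we obtain the following.

(i) Let $z$ generate a rank-1 lattice with at least $d+2$ points. Then $\mathcal P=\{0,z,\dots,(d+1)z\}$ has the same optimal constant as the whole lattice.

(ii) If instead $1,z_1,\dots,z_d$ are rationally independent, then $\overline\Gamma=G$ and $V=0$. Pooling has $\psi^2>0$ whenever $mp$ is not an integer, because $m(H_w+p)$ is an integer with mean $mp$.

(iii) The planar Hammersley set with $m=2^M\ge8$ points consists of the subset sums of $z^{(j)}=(2^{-j},2^{j-M-1})$, $1\le j\le M$. Each $z^{(j)}$ occurs as a difference at least $m/2$ times. Since $2z^{(2)}-z^{(1)}=(0,3/m)$ and $z^{(M)}=(1/m,1/2)$, the group $\Gamma$ is the full $m\times m$ grid. These $m$ points therefore have the optimal constant of a grid with $m^2$ points.

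## 7 SCRAMBLING

Pooling is optimal for a digital net under a digital shift. It need not be optimal for the same net under nested uniform scrambling [16]. In this section $\mathbf Y$, $\psi^2$, and $\mathcal R_r$ refer to the scrambled points.

**Proposition 3** Let $d\ge2$ and $m=b^M\ge2$. Suppose that each coordinate projection of $\mathcal P$ has one point in every interval $[j/m,(j+1)/m)$, and apply nested uniform scrambling in base $b$. Some estimator $T_r$, using the scrambled points and their responses, satisfies
$$\limsup_{r\to\infty}\ \sup_{w\in\mathcal W}\mathcal R_r(T_r,w)\le p(1-p)/m,$$
whereas $\psi^2(w)>p(1-p)/m$ for some $w\in\mathcal W$.

*Proof.* Divide the cube into $m^d$ cells of side $1/m$, and let $\sigma=(\sigma_u)_{u\in\mathcal P}$ list the cells of the scrambled points. Given $\sigma$, the points are independent and uniform in their cells. Hence $E[\operatorname{Var}(H_w\mid\sigma)]\le p(1-p)/m$.

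The proofs of Proposition 1 and (8) use only independent randomizations, uniform marginals, and bounded control variates with mean zero. Apply them with $c_1=0,c_2,\dots$ dense among the mean-zero functions of $\sigma$. These functions form a finite-dimensional space, and $|E[H_w\mid\sigma]|\le1$. So the minimum in (8) tends to $E[\operatorname{Var}(H_w\mid\sigma)]$ uniformly in $w$, which gives the first claim.

For the second claim, define a symmetric matrix indexed by cells,
$$B_{ij}=\sum_{u\ne u'}P(\sigma_u=i,\ \sigma_{u'}=j).$$
Its trace is zero. Constants are eigenvectors with eigenvalue $(m-1)m^{1-d}$. A mean-zero function of one coordinate of the cell sums to zero over $\sigma$, so it has eigenvalue $-m^{1-d}$. Such functions span $d(m-1)$ dimensions.

The eigenvalues found so far have sum $(1-d)(m-1)m^{1-d}<0$. Thus some mean-zero vector $\phi$ has $\phi^{\mathsf T}B\phi>0$. For small $\eta>0$, choose a set occupying the fraction $p+\eta\phi_i$ of each cell $i$. Put $w(x)=x_1$ on this set and $w(x)=1+x_1$ elsewhere. Then
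$$m^2\psi^2(w)=mp(1-p)+\eta^2\phi^{\mathsf T}B\phi>mp(1-p).\qquad∎$$

## 8 CONCLUDING REMARKS

For random shifts of a fixed point set and under criterion (2), the pooled estimator of [12] makes the best use of the $r$ CDF estimators. It makes the best use of all the data, for every response function in $\mathcal W$, exactly when the point set is a translate of a group. For every point set, the optimal constant is $V$ in (4), and the estimator (7) attains it.

These conclusions have two limitations. First, our neighborhoods contain rough response functions. A method that uses the shifts together with known smoothness of $w$ may do better on a smaller class. Second, the results are asymptotic in $r$. We give no rate at which (7) approaches its limit and report no numerical experiments, and the gains in Theorem 3 may require very many randomizations. The exact minimax constants under scrambling remain open.
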